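\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tP}{\widetilde{\Phi}}
\DeclareMathOperator{\re}{Re}

\title{A criterion for noise-induced oscillations in the mean field dynamics of one inhibitory population}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Independent noise can make a large neural network oscillate. We ask when this is possible for a single population of firing-rate neurons, each described by one real variable and coupled by instantaneous inhibition. The intrinsic drift $f$ is smooth, and asymptotically affine and decreasing at large voltages. If $f$ is nonincreasing, we prove that the mean field equation converges exponentially to a unique stationary law, for every sigmoid, input, strength of inhibition and positive noise level. Suppose instead that $f$ increases somewhere and that its critical points are nondegenerate, with distinct values. Then, for every shape of sigmoid, some choice of gain, threshold, input, coupling and noise gives a stable periodic solution. For the same $f$, if the sigmoid may be designed, the first-return map on a locally attracting set can approximate any smooth one-parameter family of compactly supported diffeomorphisms with a trapping ball, in any dimension, the parameter being the noise level. In particular, noise can create hyperbolic strange attractors. Both constructions use weak noise and very strong inhibition, and in both the noiseless network converges to rest. They rely on rare voltage excursions, which act as a delay line.
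\end{abstract}

\noindent\textbf{AMS subject classifications.} 60H10, 35Q84, 37G15, 37D45, 92B20.

\section*{Introduction}

Large assemblies of neurons produce coherent rhythms although each cell is noisy. In the mean field limit, the distribution of the voltages evolves deterministically, and the noise intensity is one of the parameters of this evolution. Touboul, Hermann and Faugeras \cite{THF} showed that it can be a bifurcation parameter. Their firing-rate neurons have linear intrinsic dynamics, so that the limit is Gaussian and reduces to ordinary differential equations. With an excitatory and an inhibitory population, these equations have cycles at intermediate noise levels. With one population, the equation for the mean is scalar and cannot oscillate. In their discussion, they suggest that a smooth nonlinearity in the intrinsic dynamics might be enough to make one population oscillate. This raises the question of the minimal ingredients of a noise-induced rhythm.

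Periodic solutions of mean field equations go back to Scheutzow \cite{Sch1,Sch2}, whose examples include one-dimensional equations with other forms of dependence on the law. For models of interacting cells, the mechanisms that have been analyzed use some additional structure. This may be a phase variable on the circle \cite{GPPP}, a recovery variable \cite{LP1,LP2,TPVE}, an interaction with its own dynamics \cite{CDF}, a reset after spikes \cite{CTV}, or a transmission delay \cite{BH}. In the other direction, general convergence theorems for non-gradient equations, such as those of \cite{EGZ,Wang}, require the interaction to be weak compared with a contraction rate. We know of no earlier result that determines which scalar firing-rate neurons can oscillate collectively.

We answer this question for inhibitory coupling, with a drift $f$ that is asymptotically affine and decreasing at large voltages. Up to a generic nondegeneracy condition, \emph{oscillations occur for some parameters if and only if $f$ increases somewhere}, that is, if the neuron has a range of negative conductance. Without such a range, no strength of inhibition destabilizes the stationary law (Theorem \ref{thm:rest}). With one, a stable cycle occurs for any prescribed shape of sigmoid, including the one used in \cite{THF} (Theorem \ref{thm:cycle}). If the sigmoid may also be designed, the same neuron approximately realizes any prescribed family of finite-dimensional return maps, on a locally attracting set, as the noise increases (Theorem \ref{thm:any}). The last two results concern weak noise and very strong inhibition.

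The mechanism is the following. At weak noise, the neurons that fire are those making a rare excursion away from rest. The probability of an excursion depends exponentially on the input received along the way, weighted by the speed of the excursion. This is the logarithmic susceptibility of Smelyanskiy, Dykman, Rabitz and Vugmeister \cite{SDRV}, of which we prove a version with control of derivatives and memory. Negative conductance creates a bottleneck in which excursions linger. The firing rate then responds to input received long before, although the model contains no delay.

The realization of prescribed dynamics in parabolic equations is a classical subject \cite{FP,Pol}. Here the drift is given, and the feedback is one monotone scalar. Our construction borrows the idea of storing a network in the time slots of a delayed signal \cite{App,Ste}, and reduces pulse trains to a recursion in the spirit of Lin's method \cite{Lin}.

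Section \ref{sec:model} presents the model, the results and the weak-noise reduction. Section \ref{sec:noise} treats the three regimes, and section \ref{sec:network} returns to finite networks. Section \ref{sec:disc} discusses the scope of the results. The two longest arguments are in the appendices.

\section{Model and mean field equations}\label{sec:model}

We consider $N$ neurons driven by independent Brownian motions:
\begin{equation}\label{eq:net}
dV^i_t=\Big(f(V^i_t)+I-\frac JN\sum_{j=1}^N S(V^j_t)\Big)dt+\lambda\,dB^i_t,\qquad J\ge0 .
\end{equation}
Here $S$ is a \emph{sigmoid}: a Lipschitz nondecreasing function with limits $0$ at $-\infty$ and $1$ at $+\infty$. The one-population inhibitory model of \cite{THF} is the case $f(x)=-x/\tau$. As $N\to\infty$, the network converges on finite time intervals \cite{Szn} to
\begin{equation}\label{eq:mf}
dV_t=\big(f(V_t)+I-J\,\E S(V_t)\big)dt+\lambda\,dB_t .
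\end{equation}
This equation defines a semiflow $\Psi_t$ on the space $\mathcal P_1$ of probability laws with a first moment, equipped with the $1$-Wasserstein distance $\W$. We use two assumptions.
\begin{itemize}
\item[(H1)] $f$ is smooth, $f''$ is a Schwartz function, and the limits $f'(\pm\infty)$ are negative.
\item[(H2)] The critical points of $f$ are nondegenerate, and $f$ takes distinct values at them.
\end{itemize}
For example, a leak with a saturating inward current, $f(x)=-x+w/(1+e^{-x})$ with $w\geq 0$, satisfies (H1). It is monotone for $w\le4$. For $w>4$ it is not, and it satisfies (H2).

\begin{theorem}\label{thm:rest}
Assume {\rm(H1)} and $f'\le0$. For every sigmoid $S$ and all $I\in\R$, $J\ge0$, $\lambda>0$, there are $C,c>0$ such that
\[\W(\Psi_t\mu,\Psi_t\mu')\le Ce^{-ct}\,\W(\mu,\mu')\qquad(\mu,\mu'\in\mathcal P_1,\ t\ge0).\]
In particular, all solutions converge to a unique stationary law.
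\end{theorem}

\begin{theorem}\label{thm:cycle}
Assume {\rm(H1)}, {\rm(H2)} and that $f$ is not monotone. Let $S_0$ be any sigmoid. There are $g,\lambda,J_0>0$ and $\theta,I\in\R$ such that \eqref{eq:mf}, with $S(x)=S_0(g(x-\theta))$, undergoes a supercritical Hopf bifurcation at $J=J_0$. For $J$ slightly above $J_0$ it has a nonconstant periodic solution, which is orbitally asymptotically stable in the weighted Sobolev space of section \ref{sec:hopf}.
\end{theorem}

Let $\B$ be the closed unit ball of $\R^d$.

\begin{theorem}\label{thm:any}
Assume {\rm(H1)}, {\rm(H2)} and that $f$ is not monotone. Let $d,k\ge1$ and $\epsilon_*>0$. Let $(\Phi_\sigma)_{\sigma\in[0,1]}$ be a smooth family of diffeomorphisms of $\R^d$ that equal the identity outside a fixed compact set and map $\B$ into its interior.

There are a smooth sigmoid $S$, constants $I$ and $J>0$, a smooth increasing function $\lambda(\sigma)>0$, and diffeomorphisms $\tP_\sigma$ mapping $\B$ into its interior, with
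\[\|\tP-\Phi\|_{C^k(\R^d\times[0,1])}\le\epsilon_*,\]
such that the following holds for each $\sigma$ at the noise level $\lambda(\sigma)$.
\begin{enumerate}
\item[(i)] There is a continuous injection $x\mapsto\mu_x$ of $\B$ into $\mathcal P_1$. The trajectory of $\mu_x$ first returns to its image at a time $t_*(x)>0$, continuous in $x$, and
\[\Psi_{t_*(x)}\mu_x=\mu_{\tP_\sigma(x)} .\]
\item[(ii)] There are times $s_1,\dots,s_d\in(0,t_*(x))$ and constants $C_0,\dots,C_d$, independent of $x$ and $\sigma$, such that $C_j-C_0\int S\,d\Psi_{s_j}\mu_x$ is within $\epsilon_*$ of the $j$th coordinate of $\tP_\sigma(x)$.
\item[(iii)] If a compact set $\mathcal A\subset\B$ is forward invariant and asymptotically stable for $\tP_\sigma$, for instance $\mathcal A=\B$, then $\{\Psi_t\mu_x:x\in\mathcal A,\ t\ge0\}$ is asymptotically stable in $(\mathcal P_1,\W)$.
\end{enumerate}
\end{theorem}

\begin{remark}
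Part (ii) says that the prescribed dynamics can be read from the firing rate. Hyperbolic attractors persist, up to conjugacy, under $C^1$ perturbations \cite{KH}. Hence every such $f$ admits noise-induced Plykin attractors, or any finite number of coexisting stable rhythms. Since the approximation is $C^k$ in $\sigma$ as well, any structurally stable bifurcation scenario of such a family occurs as the noise level alone is varied.
\end{remark}

\subsection{A neuron driven by a given input}

Consider $dV=(f(V)+I+u(t))dt+\lambda\,dB$ with a bounded deterministic input $u$. Take two inputs $u^0,u^1$ and two optimally coupled initial conditions. Interpolate both linearly in $a\in[0,1]$, keeping the same Brownian motion. Then
\begin{equation}\label{eq:interp}
\partial_aV^a_t=Y^a_{0,t}(V^1_0-V^0_0)+\int_0^tY^a_{s,t}\,(u^1-u^0)(s)\,ds,\qquad Y^a_{s,t}=\exp\int_s^tf'(V^a_\tau)\,d\tau .
\end{equation}

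In the rest of this section, $f$ is as in Theorem \ref{thm:cycle}. Let $x_+$ be the point of its highest local maximum, let $x_-$ be the smallest solution of $f(x)=f(x_+)$, and put $\Delta=x_+-x_->0$. We have $f>f(x_+)$ on $(-\infty,x_-)$. By (H2) and the choice of $x_+$, we also have $f'(x_-)<0$ and $f<f(x_+)$ on $(x_-,\infty)\setminus\{x_+\}$. Fix $\gamma>0$ such that $f'(x_-)$ and $f'(\pm\infty)$ are less than $-2\gamma$.

Choose $I=-f(x_+)-\delta$ with $\delta>0$ small. Then $F=f+I$ has a single zero, close to $x_-$, which we take as the origin of voltages. The point $x_+$, where $F=-\delta$, is the bottleneck. The potential $U(x)=-\int_0^xF$ is bounded above and below by positive multiples of $x^2$.

Let $X$ solve $X'=F(X)$ with $X(0)=(x_-+x_+)/2$, and put $h_\delta=-X'/\Delta$. As $\delta\to0$, $X$ converges locally uniformly to an orbit going from $x_+$ to $x_-$, and $h_\delta$ converges to a probability density $h_0$ on $\R$. Since $f'(x_-)<-2\gamma$ and $f''(x_+)<0$, there is $c_0>0$ with
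\begin{equation}\label{eq:tails}
h_\delta(t)\le Ce^{-\gamma t}\quad(t\ge0,\text{ uniformly in }\delta),\qquad h_0(t)\sim c_0t^{-2}\quad(t\to-\infty).
\end{equation}

\begin{lemma}\label{lem:contr}
Fix a small $\delta>0$. If $\lambda$ and the inputs are small enough, then $\E[(Y^a_{s,t})^2\mid V^a_s]\le Ce^{-2\gamma(t-s)}$, with $C$ independent of $\lambda$ and of the inputs. Consequently, the laws of two driven neurons satisfy
\begin{equation}\label{eq:contr}
\W(\mu^0_t,\mu^1_t)\le Ce^{-\gamma t}\W(\mu^0_0,\mu^1_0)+C\int_0^te^{-\gamma(t-s)}|u^1-u^0|(s)\,ds .
\end{equation}
\end{lemma}

\begin{proof}
The set $\{2F'\ge-3\gamma\}$ is compact, and $F$ does not vanish on it. Let $\Xi'$ be $-F$ times a compactly supported nonnegative function that is large on this set. Then $\Xi$ is bounded and $F\Xi'+2F'\le-3\gamma$. By It\^o's formula, $e^{\Xi(V^a_t)+2\gamma t}(Y^a_{s,t})^2$ is a supermartingale when $\lambda$ and the inputs are small. This gives the first bound, and \eqref{eq:interp} gives the second.
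\end{proof}

A small input given since time $-\infty$ therefore determines a unique evolution of laws with bounded first moments. We call it the law of the \emph{driven neuron}.

\subsection{Perturbations with fading memory}

Fix an integer $r\ge1$ and a rate $\beta>0$. A \emph{history} is a bounded measurable function of $t\le0$, and we put $\|v\|_\beta=\sup_te^{\beta t}|v(t)|$. A history may be vector valued. It may also depend on a passive variable $x$, over which suprema are then taken. Parameters count as constant histories.

A \emph{family} is a history $v(p,t)$ that depends continuously, for each $t$, on a point $p$ of a convex Euclidean domain. Its \emph{size} is
\[\max_{0\le j\le r}\ \sup_{p,\ t\le0}\ e^{j\beta t}\,|D_p^jv(p,t)|,\]
with weak derivatives. Let $G$ be a causal operator depending on an asymptotic parameter. We call $G$ \emph{negligible} on a set of histories if, for every $M$, the size of $G[v]$ tends to zero uniformly over the families of size at most $M$ with values in that set. The same definitions apply in discrete time. We use four rules.
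\begin{itemize}
\item[(R1)] If $G$ commutes with time shifts, it suffices to estimate $G[v]$ at $t=0$. For another time $t$, shift the family and rescale $p$ by $e^{\beta|t|}$, which does not increase its size.
\item[(R2)] Products and smooth functions preserve bounded size and negligible differences, by the Leibniz and chain rules. Convolution with a kernel $h$ on $[0,\infty)$ multiplies the size by at most $\int|h(t)|e^{r\beta t}dt$.
\item[(R3)] On a bounded convex set, a negligible operator is Lipschitz for $\|\cdot\|_\beta$, with a constant tending to zero. To see this, use the family $v+p(v'-v)/\|v'-v\|_\beta$.
\item[(R4)] If $G[z,v]$ is negligible for $|z|\le c$, then for bounded $v$ the equation $z=G[z,v]$ eventually has a unique solution with $|z|\le c$, and this solution is a negligible operator of $v$. Indeed, (R3) gives a contraction of a complete space. The iterates of $0$ have small size, and bounds on the size pass to pointwise limits.
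\end{itemize}

\subsection{The weak-noise reduction}

We now measure time in units of $T>r\beta/\gamma$. For small $\eps>0$ and $s$ in a compact interval, put
\begin{equation}\label{eq:scaling}
\alpha=(1-\eps s)^{-1/2},\qquad\lambda=\alpha\sqrt{2\eps},\qquad u(Tt)=-\frac{\eps\alpha}{\Delta}\,y(t).
\end{equation}
Thus $s$ adjusts the noise and $y$ is the rescaled inhibition. The driven neuron solves \eqref{eq:mf} on a time interval exactly when, on that interval,
\begin{equation}\label{eq:loop}
y=R[y],\qquad\text{where } R[y](t)=\frac{J\Delta}{\eps\alpha}\,\E S(V_{Tt}).
\end{equation}
Let $Z=\int e^{-U/\eps}$ and $\rho=Z^{-1}e^{-U/\eps}dx$. Define the kernels
\[h^\tau(t)=T\,h_\delta\big(T(t-\tau)\big),\qquad t\ge0 .\]

\begin{proposition}\label{pro:response}
Fix $\delta$ and $T$. Write the density of $V_{Tt}/\alpha$ as $Z^{-1}e^{-U(\alpha x)/(\alpha^2\eps)}q(t,x)$. On families $(y,s)$ of bounded size, $q(\cdot,x)$ has size at most $Ce^{C|x|}$, with $C$ independent of small $\eps$. Moreover,
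\[q\big(\cdot,X(-T\tau)\big)-\exp(-h^\tau*y)\]
is negligible as $\eps\to0$, locally uniformly in $\tau$.
\end{proposition}

The proof is in Appendix \ref{app:response}. For $\tau>0$, large $T$ and small $\delta$, the kernel $h^\tau$ is concentrated near $\tau$. Each voltage in the bottleneck thus reports the inhibition received a definite time earlier.

\section{Noise-induced phenomena in one population}\label{sec:noise}

\subsection{Noise cannot make monotone neurons oscillate}

The key observation is that the \emph{integral} of the difference between two inputs obeys a maximum principle, whatever the strength of the coupling.

\begin{proof}[Proof of Theorem \ref{thm:rest}]
Let $u^0,u^1$ be the inputs $-J\,\E S(V_t)$ of two solutions at initial distance $D_0$. Put $v=u^1-u^0$ and use \eqref{eq:interp}.

Outside a compact interval, $f'$ is less than a negative constant. From any starting point, $V^a$ spends the second half of a unit time interval outside that interval with probability bounded below. This follows from the Lipschitz bound on the drift for distant starting points, and from Girsanov's theorem for the others. Since $f'\le0$, the Markov property gives $\E[Y^a_{s,t}\mid V^a_s]\le Ce^{-c(t-s)}$. Hence
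\begin{equation}\label{eq:volt}
v(t)=e(t)-\int_0^tG(t,s)v(s)\,ds,\qquad G(t,s)=J\int_0^1\E\big[S'(V^a_t)Y^a_{s,t}\big]da,
\end{equation}
where $|e(t)|\le CD_0e^{-ct}$ and $0\le G(t,s)\le Ce^{-c(t-s)}$. Moreover, $G$ is nondecreasing in $s$, because $f'\le0$.

Fix $0\le t_1\le t_0$. Let $z$ be the primitive of $v$ that vanishes at $t_0$, and let $M=\max_{[t_1,t_0]}z$. Let $\pi_t$ be the positive measure on $[t_1,t]$ with $\pi_t([t_1,s])=G(t,s)$. For $t\ge t_0$, Fubini's theorem turns \eqref{eq:volt} into
\[z'(t)=\int\big(z(s)-z(t)\big)\pi_t(ds)+\tilde e(t),\qquad\tilde e(t)=e(t)-\int_0^{t_1}G(t,s)v(s)\,ds .\]
The function
\[\bar z(t)=M\Big(1-e^{-\int_{t_0}^tG(s,t_0)ds}\Big)+\int_{t_0}^t|\tilde e|\]
is nondecreasing and satisfies $\bar z'\ge G(t,t_0)(M-\bar z)+|\tilde e|$. Therefore $w=z-\bar z$ satisfies
\[w(t_0)=0,\qquad w'(t)\le\int_{(t_0,t]}w\,d\pi_t-G(t,t)w(t),\]
and Gronwall's lemma gives $w\le0$. The same argument applies to $-z$. Let $O(t)$ be the oscillation of $z$ on $[t,\infty)$, and put $p=e^{-C/c}$. We obtain
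\[O(t_0)\le(1-p)\operatorname{osc}_{[t_1,t_0]}z+2\int_{t_0}^\infty|\tilde e| .\]

The choice $t_0=t_1=0$ gives $O(0)\le CD_0$. Next take $t_0=nL$ and $t_1=(n-1)L$, and write $O_n=O(nL)$. By the second mean value theorem, the integral of $G(t,\cdot)v$ over $[jL,(j+1)L]$ is at most $G(t,(j+1)L)\,O_j$ in absolute value. Thus
\[O_n\le(1-p)O_{n-1}+C'\sum_{j\le n-2}e^{-c(n-1-j)L}O_j+C'D_0e^{-cnL},\]
with $C'$ independent of $L$. For $L$ large, induction gives $O_n\le C''D_0(1-p/2)^n$.

The same mean value estimate in \eqref{eq:volt} now gives $|v(t)|\le CD_0e^{-c't}$, and \eqref{eq:interp} gives the claimed bound. For large $t$, the map $\Psi_t$ is a contraction of the complete space $\mathcal P_1$. Its fixed point is stationary because the maps $\Psi_t$ commute.
\end{proof}

\subsection{Noise can induce oscillations for any shape of sigmoid}\label{sec:hopf}

Take $s=0$. In terms of the density $q$ with respect to $\rho$, and in the original time, \eqref{eq:mf} reads
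\begin{equation}\label{eq:fp}
\partial_tq=\mathcal Lq+J\Big(\int Sq\,d\rho\Big)\Big(q'+\frac F\eps q\Big),\qquad\mathcal L=\eps\partial_x^2+F\partial_x,\qquad\int q\,d\rho=1 .
\end{equation}
The operator $\mathcal L$ is self-adjoint and nonpositive on $L^2(\rho)$, with form domain $H^1(\rho)$. An integration by parts gives $\|Fq\|_{L^2(\rho)}\le C\|q\|_{H^1(\rho)}$. Hence $\mathcal L$ has compact resolvent, and the nonlinearity is smooth from $H^1(\rho)$ to $L^2(\rho)$. Stability in Theorem \ref{thm:cycle} refers to $H^1(\rho)$.

We use the Hopf theorem for such semilinear equations \cite{CR,Hen}, in the following form. Suppose that, along a smooth branch of equilibria, the spectrum at $J_0$ lies in $\{\re z<0\}$ except for a pair of algebraically simple nonzero imaginary eigenvalues, which cross to the right with nonzero speed. Then there is a smooth curve of periodic solutions, of amplitude $a$, with $J=J_0+J_2a^2+o(a^2)$. If $J_2>0$, they are orbitally asymptotically stable for small $a>0$.

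\begin{proof}[Proof of Theorem \ref{thm:cycle}]
\emph{Step 1: the limit equation.} Take $r=4$ and $\beta=1$. Put $\theta=X(-T)$ and $K=J\Delta\,\rho([\theta,\infty))/\eps$, and let $K$ range over a compact subset of $(0,\infty)$.

As $g\to\infty$, $S$ converges boundedly to the indicator of $[\theta,\infty)$, almost everywhere. As $\eps\to0$, the law $\rho$ conditioned on this half-line concentrates at $\theta$, with bounded exponential moments. Let $h$ be the kernel $h^1$ for $\delta=0$. By Proposition \ref{pro:response} and \eqref{eq:tails},
\begin{equation}\label{eq:Rlimit}
R[y]-K\exp(-h*y)
\end{equation}
is negligible when $g\to\infty$, then $\eps\to0$, then $\delta\to0$.

The equation $y=K\exp(-h*y)$ has one constant solution $\kappa$, which increases from $0$ to $\infty$ with $K$. Its characteristic equation is $1+\kappa\hat h(z)=0$, where
\[\hat h(z)=e^{-z}m_T(z),\qquad m_T(z)=\int_{-T}^\infty h_0(t)e^{-zt/T}dt .\]

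\emph{Step 2: a single critical frequency.} As $T\to\infty$, $m_T\to1$ locally uniformly in $\mathbb C$. Hence $\hat h(i\omega)$ is real and negative for exactly one $\omega_0\in[0,2\pi]$, and $\omega_0\to\pi$.

By \eqref{eq:tails}, locally uniformly in $\omega\geq 0$, the imaginary part of $m_T(i\omega)$ is $O(T^{-1}\log T)$, and
\[|\hat h(i\omega)|=m_T(0)-\frac{c_0}T\big(Q(\omega)+o(1)\big),\qquad Q(\omega)=\omega\int_0^\omega\frac{1-\cos t}{t^2}\,dt .\]
The function $Q$ is strictly increasing, and $m_T(0)=1-O(1/T)$.

The same computation shows that the Fourier transform of $h_0$ has modulus $1-\frac\pi2c_0|\xi|+o(\xi)$ near $\xi=0$. Away from $0$ this modulus is bounded away from $1$, since $h_0$ is a density. Therefore, for some $c>0$ and all $\omega\ge0$,
\[|\hat h(i\omega)|\le1-c\min(\omega/T,1)+C/T .\]
We use this bound above a large fixed frequency, and the expansion below it. For $T$ large, they give $|\hat h(i\omega)|<|\hat h(i\omega_0)|$ for all $\omega\ge2\pi$.

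Put $\kappa_0=1/|\hat h(i\omega_0)|$. For small $\kappa$, the half-plane $\{\re z\ge0\}$ contains no root. Roots cannot enter it from infinity, and none lies on the imaginary axis when $\kappa<\kappa_0$. At $\kappa_0$, its only roots are therefore $\pm i\omega_0$. Since $\kappa_0\to1$ and $(\hat h'/\hat h)(i\omega_0)\to-1$, they are simple, and $dz/d\kappa\to1$.

\emph{Step 3: the direction of bifurcation.} With $y=\kappa e^v$, the limit equation becomes $v=-\kappa\,h*(e^v-1)$. Insert
\[v=a(e^{i\omega t}+e^{-i\omega t})+a^2\big(v_0+v_2e^{2i\omega t}+\bar v_2e^{-2i\omega t}\big)+o(a^2),\]
and put $H_j=\kappa_0\hat h(ij\omega_0)$. The harmonics of orders $0$, $2$ and $1$ give
\[v_0=\frac{-H_0}{1+H_0},\qquad v_2=\frac{-H_2}{2(1+H_2)},\qquad1+\kappa\hat h(i\omega)=\big(v_0+v_2+\tfrac12\big)a^2+o(a^2).\]
As $T\to\infty$, both $H_0$ and $H_2$ tend to $1$, so $v_0+v_2+\frac12\to-\frac14$. Also $\hat h(i\omega_0)\to-1$ and $\hat h'(i\omega_0)\to1$. Thus $\kappa-\kappa_0=\kappa_2a^2+o(a^2)$, with $\kappa_2\to\frac14$. We fix $T$ so large that Step 2 holds and $\kappa_2>0$.

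\emph{Step 4: return to \eqref{eq:fp}.} By \eqref{eq:Rlimit}, $R$ converges to the limit operator together with its first three derivatives on bounded histories. Its first derivative also converges for the norm $\|\cdot\|_\beta$. The constant solution $y_*$ of \eqref{eq:loop} therefore converges to $\kappa$, with its derivative in $K$. It gives a smooth branch of equilibria of \eqref{eq:fp}.

The linearization there is a rank-one perturbation of the Fokker--Planck operator with constant input. By \eqref{eq:contr}, the eigenvalues of the latter on functions of mean zero have real part at most $-\gamma T$, in the rescaled time. The eigenvalues of the linearization in $\{\re z\ge-1\}$ are thus the zeros, with multiplicity, of the perturbation determinant
\[1-DR[y_*](e^{z\,\cdot})(0).\]
This function converges to $1+\kappa\hat h(z)$ uniformly on that half-plane. Its derivatives in $z$ and $K$ converge on the imaginary axis. By Rouch\'e's theorem, the spectral hypotheses of the Hopf theorem hold at some $J_0$.

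The firing rates of the resulting periodic solutions satisfy \eqref{eq:loop}. Their first harmonic can serve as the amplitude, because the critical eigenvalue is not an eigenvalue of the operator with constant input. The harmonic balance of Step 3 therefore applies to \eqref{eq:loop}. It involves only the derivatives whose convergence we have just established, so $J_2>0$.
\end{proof}

\subsection{Noise can induce any prescribed scenario}

A step sigmoid selects one delay. A general sigmoid can weight the voltages of the bottleneck, and hence the delays, in an arbitrary way.

\begin{proposition}\label{pro:kernel}
Let $f$ be as in Theorem \ref{thm:any}, and fix $r$ and $\beta$. Let $\Gamma\ge0$ be smooth, nonzero and compactly supported in $(0,1)$. Let $K_\sigma>0$ be smooth and increasing in $\sigma\in[0,1]$. There is a sequence of models $(S,I,J,\lambda(\cdot))$, with $T\to\infty$ and $\lambda(\cdot)$ increasing, along which
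\begin{equation}\label{eq:E1}
E_1[y]=R[y]-\Gamma*\big(K_\sigma e^{-h^\circ*y}\big)
\end{equation}
is a negligible operator of $(y,\sigma)$. Here $h^\circ\ge0$ is supported in $[0,2/\sqrt T]$, and its mass tends to $1$. The sigmoids are smooth and vanish on a neighborhood of $(-\infty,0]$.
\end{proposition}

\begin{proof}
Put $x(\tau)=X(-T\tau-\sqrt T)$, and $h^\circ(t)=Th_0(Tt-\sqrt T)$ for $0\le t\le2/\sqrt T$. Let $\delta\to0$ and then $T\to\infty$. Uniformly in $\tau\in[0,1]$,
\begin{equation}\label{eq:conc}
h^{\tau+1/\sqrt T}-h^\circ(\cdot-\tau)\to0\ \text{ in }L^1(e^{r\beta t}dt),\qquad U(x(\tau))\to U_*=\int_{x_-}^{x_+}\big(f(x_+)-f\big)>0 .
\end{equation}

Let $\Theta\in C_c^\infty(0,\infty)$ be such that $\Theta(U(x))dx$, on $x>0$, is the image of $\Gamma(\tau)d\tau$ under $\tau\mapsto x(\tau)$. Put $\Theta_\eps(v)=\int_0^\infty\Theta(v-\eps t)e^{-t}dt$. Define $S=0$ on $(-\infty,0]$ and
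\[S(x)=c\,e^{U(x)/\eps}\,\Theta_\eps(U(x))=\frac c\eps\int_0^{U(x)}\Theta(v)e^{v/\eps}dv\qquad(x>0),\]
where $c$ is chosen so that $S(+\infty)=1$. This is a smooth sigmoid.

Choose $J=K_0\eps Z/(c\Delta)$ and $s=U_*^{-1}\log(K_\sigma/K_0)$, which defines $\lambda(\sigma)$ by \eqref{eq:scaling}. Since $1-\alpha^{-2}=\eps s$,
\[R[y](t)=\frac{K_0}\alpha\int_0^\infty\Theta_\eps(U(\alpha x))\,e^{sU(\alpha x)}\,q(t,x)\,dx .\]
As $\eps\to0$, the function $\Theta_\eps$ and its derivatives converge uniformly to those of $\Theta$. Beyond the upper end $v_1$ of the support of $\Theta$, they are $O(e^{-(v-v_1)/\eps})$. By Proposition \ref{pro:response}, up to a negligible term,
\[R[y]=K_0\int\Gamma(\tau)\,e^{sU(x(\tau))}\exp\big(-h^{\tau+1/\sqrt T}*y\big)\,d\tau .\]
We conclude by \eqref{eq:conc} and (R2), along a diagonal sequence.
\end{proof}

Up to small errors, $\varrho=K_\sigma e^{-h^\circ*y}$ therefore solves $\varrho=K_\sigma e^{-\Gamma*\varrho}$. In Appendix \ref{app:pulses} we take $\Gamma$ to be very large except near finitely many lags. The equation then has solutions that are trains of narrow Gaussian pulses, whose masses obey an explicit recursion. Some pulses keep time, and the others compute $\Phi_\sigma$. This proves Theorem \ref{thm:any}.

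\section{Back to finite networks}\label{sec:network}

The behaviors constructed above disappear when the noise is removed.

\begin{proposition}\label{pro:noiseless}
The parameters in Theorems \ref{thm:cycle} and \ref{thm:any} can be chosen so that, when $\lambda$ is replaced by $0$, all solutions of \eqref{eq:net} converge to the same equilibrium, for each $N$.
\end{proposition}

\begin{proof}
Since $\dot V^i\le F(V^i)$, we have $\limsup_{t\to\infty}V^i_t\le0$. For the sigmoids of Proposition \ref{pro:kernel}, the inhibition then vanishes after a finite time, and $V^i_t\to0$.

In Theorem \ref{thm:cycle}, the inhibition is eventually at most $JS_0(-g\theta/2)$. This is arbitrarily small, because $g$ is chosen last and $J$ stays bounded as $g\to\infty$. All voltages thus enter a neighborhood of $0$ on which $F'\le-\gamma$, and there their differences tend to zero. Each of them solves $\dot V=F(V)-JS(V)+o(1)$, so it converges to the unique zero of the decreasing function $F-JS$ in that neighborhood.
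\end{proof}

With noise, take independent initial conditions with common law $\mu$. The usual coupling argument \cite{Szn} gives
\[\E\Big|\frac1N\sum_{i=1}^NS(V^i_t)-\int S\,d\Psi_t\mu\Big|\le\frac{Ce^{Ct}}{\sqrt N}.\]
For fixed parameters and $N\to\infty$, the firing rate of the network therefore follows the periodic or chaotic mean field solution for times up to a small multiple of $\log N$.

\section{Discussion}\label{sec:disc}

\subsection{What one population needs}
In \cite{THF}, the absence of oscillations in one population follows from the Gaussian reduction. Theorem \ref{thm:rest} shows that it persists for all monotone drifts satisfying (H1), although no such reduction is available for them. Nonlinearity alone is thus insufficient. Under (H2), any range of negative conductance is sufficient, however small it is. Once it is present, the use of one variable per neuron and one inhibitory feedback places no bound on the dimension of the collective dynamics.

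\subsection{Limitations and perspectives}
Theorems \ref{thm:cycle} and \ref{thm:any} are existence results in an extreme regime. The firing rate is exponentially small in $\lambda^{-2}$, and $J$ is exponentially large, so the networks needed to observe these solutions are very large. The attractors are local. In Theorem \ref{thm:any}, the sigmoid is finely tuned and the scenario occupies a narrow interval of noise levels. We do not know how far the cycles extend towards physiological parameters, nor whether chaos occurs with a standard sigmoid.

\appendix

\section{Proof of Proposition \ref{pro:response}}\label{app:response}

We work in the original time and put $w(Tt)=y(t)/\Delta$. The process $V/\alpha$ has noise $\sqrt{2\eps}$ and drift $F+\eps k_s-\eps w$, where
\[\eps k_s(x)=\frac{F(\alpha x)}\alpha-F(x)=\int_1^\alpha\frac{axF'(ax)-F(ax)}{a^2}\,da .\]
The derivative of $xF'-F$ is a Schwartz function. Hence $k_s$ and its derivatives in $s$ are bounded, uniformly in $x$ and $\eps$. For $\varphi=\log q$ and $\psi=\partial_x\varphi$, the Fokker--Planck equation becomes
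\begin{equation}\label{eq:phi}
\partial_t\varphi=\mathcal L\varphi+wF+\eps(\psi+k_s)(\psi+w).
\end{equation}

Let $P_\tau=e^{\tau\mathcal L}$. We have
\begin{equation}\label{eq:grad}
\|\partial_xP_\tau H\|_\infty\le Ce^{-\gamma\tau}\|H'\|_\infty,\qquad\|\partial_xP_\tau H\|_\infty\le\frac{Ce^{-\gamma\tau}}{\sqrt{\eps\min(\tau,1)}}\|H\|_\infty .
\end{equation}
The first bound follows from Lemma \ref{lem:contr}. For $\tau\le1$, the second follows from the formula \cite{EL}
\[\partial_xP_\tau H(x)=\frac1{\tau\sqrt{2\eps}}\,\E_x\Big[H(V_\tau)\int_0^\tau Y_{0,t}\,dB_t\Big].\]
For $\tau>1$, apply the first bound to $P_1H$.

We seek a bounded solution of
\begin{equation}\label{eq:mild}
\psi(t)=\psi_0(t)+\eps\int_0^\infty\partial_xP_\tau\big[(\psi+k_s)(\psi+w)\big](t-\tau)\,d\tau,\qquad\psi_0(t)=\int_0^\infty w(t-\tau)\,\partial_xP_\tau F\,d\tau .
\end{equation}
Since $r\beta<\gamma T$, \eqref{eq:grad} and (R2) show that $\psi_0$ has bounded size, and that the other term has size $O(\sqrt\eps)$ on families of bounded size. By (R4), there is a solution for which $\psi-\psi_0$ is negligible.

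We check that this solution describes the driven neuron. Fix $t_0$. Define $\varphi$ for $t\ge t_0$ by Duhamel's formula for \eqref{eq:phi}, with the source computed from $\psi$ and with $\varphi(t_0,x)=\int_0^x\psi(t_0)$. By \eqref{eq:mild}, $\partial_x\varphi=\psi$. Interior $L^p$ regularity justifies the chain rule, so $e^{\varphi-U(\alpha x)/(\alpha^2\eps)}$ solves the linear Fokker--Planck equation.

This solution has Gaussian tails, so its mass is conserved. By uniqueness for the Fokker--Planck equation with Lipschitz drift, its normalization is the law of the diffusion. The normalized solution does not depend on $t_0$ and has bounded first moments. It is therefore the law of the driven neuron, rescaled by $\alpha$. Thus
\[q(\cdot,x)=\frac{\exp\int_0^x\psi}{\int\exp\big(\int_0^{x'}(\psi+k_s)\big)\,\rho(dx')} .\]
The law $\rho$ has Gaussian tails at scale $\sqrt\eps$, so the denominator is $1$ plus a negligible term. This proves the bound $Ce^{C|x|}$.

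Finally,
\[\int_0^x\psi_0(t)=\int_0^\infty w(t-t')\big(P_{t'}F(x)-P_{t'}F(0)\big)dt' .\]
By \eqref{eq:grad}, the kernel is dominated by $C|x|e^{-\gamma t'}$. For $x=X(-T\tau)$, it converges as $\eps\to0$ to $F(X(t'-T\tau))=-\Delta\,h_\delta(t'-T\tau)$, locally uniformly in $\tau$. Dominated convergence and (R2) complete the proof. \qed

\section{Proof of Theorem \ref{thm:any}}\label{app:pulses}

Put $r=k+1$. Let $\B_1\supset\B$ be a closed ball centered at $0$, outside which every $\Phi_\sigma$ is the identity. Let $\B_2$ and $\B_3$ be the concentric balls with radius larger by $1$ and by $2$. Let $\mathcal G$ be the set of families of maps $G_\sigma$ that equal the identity outside $\B_3$ and satisfy $\|G-\Phi\|_{W^{r,\infty}(\R^d\times[0,1])}\le\epsilon_*$.

After decreasing $\epsilon_*$, these maps are diffeomorphisms, they send $\B$ into its interior, and $G^{-l}(\B)\subset\B_2$ for $0\le l\le3$. By the chain rule and induction, there is $\Lambda\ge2$ such that, for $G,G'\in\mathcal G$ and $l\geq1$,
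\begin{equation}\label{eq:Lambda}
|D^j_{x,\sigma}G^{-l}|\le\Lambda^{jl}\quad(1\le j\le r),\qquad\|G^{-l}-G'^{-l}\|_\infty\le\Lambda^l\|G-G'\|_\infty .
\end{equation}
We use the rate $\log\Lambda$ for sequences indexed by $l$, and the rate $\beta=2\log\Lambda$ for functions of time.

\subsection{A recursion that computes $\Phi_\sigma$}

Pulses are indexed by $i\in\Z$ and grouped in periods of $n$ pulses. Period $l$ ends at $i=ln$. Pulse $i$ has a mass, a phase and a variance, written $\xi_i=(m_i,\nu_i,v_i)$.

We shall choose a parent $p=p(i)$ with $0<i-p<n$, a number $a_i>0$, and weights $W_{ij}\ge0$ for $0<i-j<n$. These data are invariant under a shift by $n$, and unspecified weights are zero. Consider the recursion $\xi_i=H_i(\xi)$ given by
\begin{equation}\label{eq:rec}
m_i=\frac{\kappa}{\sqrt{a_im_p}}\exp\Big(-a_im_pv_p-\sum_jW_{ij}m_j\Big),\qquad\nu_i=\nu_p,\qquad v_i=\frac1{2a_im_p}.
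\end{equation}
Here $\kappa=m_*^{3/2}e^{1/2+3m_*/4}$ and $m_*=1+\vartheta\sigma$, with $\vartheta>0$ small.

\emph{The clock.} The first $L\ge3$ pulses of each period are clock pulses. Each has $a_i=1$, has the preceding clock pulse as its parent, and receives the weight $3/4$ from the clock pulse before that.

The last two clock masses and the last clock variance evolve autonomously. They have the fixed point $m=m_*$, $v=1/(2m_*)$. At $m_*=1$, the linearization in logarithmic coordinates is
\[(z_1,z_2,z_3)\mapsto\big(-z_1-\tfrac34z_2-\tfrac12z_3,\ z_1,\ -z_1\big),\]
with eigenvalues $0,-\frac12,-\frac12$. Fix $L$ so that the $L$th power of the linearization has norm at most $\Lambda^{-r}/4$ for all $m_*$ near $1$.

\emph{The computation.} Every other pulse has the last clock pulse of its period as its parent. When the clock is at its fixed point,
\[\log m_i=b_i-\sum_jW_{ij}m_j+\log m_*+\tfrac34(m_*-1),\qquad b_i=\tfrac54-\tfrac12(a_i+\log a_i).\]
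The bias $b_i$ can be any real number. The two terms in $m_*$ are $O(\vartheta)$, together with their derivatives in $\sigma$.

The last $d$ pulses of period $l$ are outputs, and we denote their log-masses by $x_l\in\R^d$. The pulse just after the clock is a sensor. It has bias $1/\vartheta$ and receives the weight $1/\vartheta$ from its parent, so its log-mass is $-\sigma+O(\vartheta)$. Up to $O(\vartheta)$, the previous outputs $x$ and the sensor thus provide the masses
\[\mathbf m=(e^{x^1},\dots,e^{x^d},e^{-\sigma}).\]

Approximate each coordinate of $\Phi_\sigma(x)$, in $C^r(\B_3\times[0,1])$, by a polynomial in the $d+1$ variables $e^{-\mathbf m_j}$. Each monomial has the form $m=e^{-\mathbf w\cdot\mathbf m}$ with $\mathbf w\ge0$, and we realize it as the mass of a new pulse. A term $-cm$ with $c>0$ is passed to an output by the weight $c$. For a term $+cm$, we add a pulse of mass $e^{-\iota m}$ with $\iota$ small, and use
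\[c/\iota-(c/\iota)e^{-\iota m}=cm+O(\iota).\]
Constants go into the biases. This fixes $n$. Finally we take $\vartheta$ small. With the clock at its fixed point, \eqref{eq:rec} gives $x_{l+1}=\Phi^\sharp_\sigma(x_l)$, where $\Phi^\sharp$ is as close to $\Phi$ in $C^r(\B_3\times[0,1])$ as we wish.

\emph{The other variables.} Let $\omega_l$ collect the remaining data of period $l$. These are the increments $\nu_i-\nu_{i-1}$, and the deviations of the log-variances and non-output log-masses from the values produced by $x_{l-1}$ with the clock at its fixed point. Omitting $\sigma$, the recursion \eqref{eq:rec} takes the form
\begin{equation}\label{eq:period}
x_{l+1}=\Phi^\sharp(x_l)+\mathsf a(x_l,\omega_l),\qquad\omega_{l+1}=\mathsf b(x_l,\omega_l),
\end{equation}
where $\mathsf a$ and $\mathsf b$ are smooth and vanish at $\omega=0$.

Only two groups of coordinates of $\omega_l$ influence the next period. These are the three clock variables, which are autonomous, and the increments at non-clock pulses, which are reset to zero. Giving all other coordinates a small weight in the norm, we obtain
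\begin{equation}\label{eq:normal}
\|D_\omega\mathsf b(x,0)\|\le\Lambda^{-r}/2\qquad(x\in\B_3,\ \sigma\in[0,1]).
\end{equation}

\subsection{The kernel}

Choose $0<t_1<\dots<t_n<1$ such that $1,t_1,\dots,t_n$ are rationally independent, and put $t_{i+n}=t_i+1$. The lags $t_i-t_j$ with $0<i-j<n$ lie in $(0,1)$ and are distinct, up to a shift of both indices by $n$. Let $\mathcal D$ consist of these lags and of $0$ and $1$.

If $t-t_j\in\mathcal D+\Z$ for $j=1,2,3$, then $t$ is one of the $t_i$. Indeed, for each such $j$ we have $t=t_j+t_a-t_b$ modulo $1$, with $a,b\in\{1,\dots,n\}$. If $t$ is not a $t_i$, its unique expansion has at most two positive coefficients, and one of them is that of $t_j$. This cannot hold for three values of $j$.

Let $\eta_1>0$ be less than $t_1$, less than $1-t_n$, and less than a quarter of the smallest gap in $\mathcal D$. By compactness, there is $\eta\in(0,\eta_1/10)$ with the following property. If $t$ is at distance at least $\eta_1$ from every $t_i$, then some $t-t_j\in(0,1)$ is at distance more than $4\eta$ from $\mathcal D$.

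Choose smooth functions $\chi,W\ge0$, supported in $[4\eta,1-4\eta]$, such that for $0<i-j<n$ and $|\tau|\le4\eta$,
\[W(t_i-t_j+\tau)=W_{ij},\qquad\chi(t_i-t_j+\tau)=\begin{cases}a_i\tau^2&\text{if }j=p(i),\\0&\text{otherwise.}\end{cases}\]
Require also that $\chi>0$ at the points of $(0,1)$ at distance more than $4\eta$ from $\mathcal D$. Then there is $c>0$ with
\begin{equation}\label{eq:silent}
\sum_j\chi(t-t_j)\ge c\qquad\text{whenever }|t-t_i|\ge\eta/2\text{ for all }i .
\end{equation}
Within distance $\eta_1$ of $t_i$, the term $j=p(i)$ is positive. Elsewhere, the choice of $\eta$ provides a positive term. The uniform bound follows by periodicity.

For a large number $A$, apply Proposition \ref{pro:kernel} to
\[\Gamma=A\chi+W,\qquad K_\sigma=\kappa\sqrt{A/\pi}.\]
Given bounded functions $\varrho$ and $e$, let $y=\mathcal Y[\varrho]$ be the solution of $y=\Gamma*\varrho+e+E_1[y]$ provided by (R4). The forcing $e$ is zero until section \ref{sec:attr}. Put $E[\varrho]=h^\circ*\mathcal Y[\varrho]-\Gamma*\varrho$.

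Since $h^\circ*\Gamma\to\Gamma$ in $L^1$, both $\mathcal Y[\varrho]-\Gamma*\varrho-e$ and $E[\varrho]-h^\circ*e$ are negligible. For each $A$, fix a model for which they have size at most $e^{-A}$ on families of size at most $e^A$, and for which $2/\sqrt T<\eta$. From now on, the asymptotic parameter is $A$. If
\begin{equation}\label{eq:renewal}
\varrho=\mathcal N[\varrho],\qquad\text{where }\mathcal N[\varrho]=K_\sigma\exp\big(-\Gamma*\varrho-E[\varrho]\big),
\end{equation}
holds on $[-1,\infty)$, then by \eqref{eq:E1} the function $y=\mathcal Y[\varrho]$ solves $y=R[y]+e$ on $[0,\infty)$.

\subsection{Reduction to the pulse parameters}

Consider sequences $\xi$ with $|\nu_i-\nu_{i-1}|\le1$, and with $m_i$ and $v_i$ in a fixed compact interval of $(0,\infty)$. We take this interval to contain in its interior all values produced by \eqref{eq:period} for $x\in\B_3$ and small $\omega$. Put
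\[c_i=t_i+\frac{\nu_i}{\sqrt A},\qquad\Pi_i(t)=m_i\sqrt{\frac A{2\pi v_i}}\,e^{-A(t-c_i)^2/(2v_i)},\qquad\zeta_i(t)=\zeta(t-c_i).\]
Here $\zeta$ is a smooth cutoff equal to $1$ on $[-\eta,\eta]$ and supported in $[-3\eta/2,3\eta/2]$. For large $A$, the $\zeta_i$ have disjoint supports. We first solve the auxiliary equation
\begin{equation}\label{eq:aux}
\varrho=\sum_i\varrho_i+\varrho^{\rm out},\qquad\varrho^{\rm out}=\Big(1-\sum_i\zeta_i\Big)\mathcal N[\varrho],\qquad\varrho_i=\zeta_i\Pi_i\,e^{-\Gamma*\varrho^{\rm out}-E[\varrho]} .
\end{equation}

Take a family $(x_l,\omega_l)_{l\le0}$ of bounded size, and normalize $\nu_0=0$. In period $l$, the derivatives of $\xi_i$ of order $j\geq1$ are $O(\Lambda^{j|l|})$, and the pulses lie before time $-|l|/2$. Hence $\sum\zeta_i$ and $\sum\zeta_i\Pi_i$ are families whose size, at the rate $\beta$, is polynomial in $A$.

Write $\varrho=\sum\zeta_i\Pi_i+z$, with $|z|$ at most a small constant independent of $A$. By \eqref{eq:silent}, $\Gamma*\varrho\ge c'A$ on the support of $1-\sum\zeta_i$. Thus $\varrho^{\rm out}$ has exponentially small size, as does $E[\varrho]$. By (R4), equation \eqref{eq:aux} has a unique solution of this form, and $z$ has exponentially small size.

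Let $\hat m_i$ be the mass of $\varrho_i$. Let $\hat\nu_i$ and $\hat v_i$ be the mean and variance of $\sqrt A(t-t_i)$ under $\varrho_i/\hat m_i$. By causality, $\hat\xi_i=(\hat m_i,\hat\nu_i,\hat v_i)$ depends only on $(\xi_j)_{j\le i}$. In period $0$, the difference $\hat\xi_i-\xi_i$ is exponentially small, together with its derivatives.

If $t\in\operatorname{supp}\zeta_i$, $t'\in\operatorname{supp}\zeta_j$ and $0\le i-j\le n$, then $t-t'$ is within $4\eta$ of $t_i-t_j$. On the support of $\zeta_i$, we therefore have the exact identity
\begin{equation}\label{eq:quadratic}
\sum_j\Gamma*\varrho_j(t)=\sum_jW_{ij}\hat m_j+a_i\hat m_p\Big(\big(\sqrt A(t-t_i)-\hat\nu_p\big)^2+\hat v_p\Big).
\end{equation}
It shows that $K_\sigma\exp(-\sum_j\Gamma*\varrho_j)$ is there the Gaussian pulse with parameters $H_i(\hat\xi)$. Suppose that
\begin{equation}\label{eq:truerec}
\xi_i=H_i(\hat\xi).
\end{equation}
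Then $\varrho_i=\zeta_i\,\mathcal N[\varrho]$, so \eqref{eq:renewal} holds on the support of $\zeta_i$. Outside the supports of the cutoffs, it follows directly from \eqref{eq:aux}.

The recursion \eqref{eq:truerec} commutes with a common translation of the phases. Iterate it over one period and use (R1). We obtain \eqref{eq:period} with additional terms that depend on $\sigma$ and on the whole past $(x_{l'},\omega_{l'})_{l'\le l}$, and that have exponentially small size.

\subsection{The return map}

We first eliminate $\omega$, for a given history $(x_l)$ in $\B_3$. With $\omega=z/A$ and $|z|\le1$, its equation is
\[z_{l+1}=D_\omega\mathsf b(x_l,0)\,z_l+\text{a negligible term}.\]
Invert the linear part by summing over the past. By \eqref{eq:normal}, the derivatives of order at most $r$ of the term from $j$ periods back are bounded by $C(1+j)^r2^{-j}$ times the size of the source. Thus (R4) gives a unique solution $\omega[x]$ with $|\omega|\le1/A$, and it is negligible. The recursion becomes
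\begin{equation}\label{eq:reduced}
x_{l+1}=\Phi^\sharp(x_l)+\mathcal E(x_l,x_{l-1},\dots),\qquad\mathcal E\text{ negligible}.
\end{equation}

Let $\zeta_*$ be a cutoff, fixed in advance, equal to $1$ on $\B_2$ and supported in $\B_3$. To $G\in\mathcal G$ associate
\[x\mapsto\Phi(x)+\zeta_*(x)\big(\Phi^\sharp(x)-\Phi(x)+\mathcal E(x,G^{-1}x,G^{-2}x,\dots)\big).\]
By \eqref{eq:Lambda}, this sends $\mathcal G$ into itself when $\Phi^\sharp$ is close enough to $\Phi$ and $A$ is large. By \eqref{eq:Lambda} and (R3), it is a contraction for the uniform norm, in which $\mathcal G$ is complete. Let $\tP$ be its fixed point.

For $x\in\B$, put $x_l=\tP^l(x)$ for $l\in\Z$. This orbit satisfies \eqref{eq:reduced} for $l\ge-3$. Together with $\omega[x]$ and $\nu_0=0$, it defines a function $\varrho_x$ that solves \eqref{eq:renewal} on $[-1,\infty)$. Hence $y_x=\mathcal Y[\varrho_x]$ solves \eqref{eq:loop} on $[0,\infty)$.

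Let $\mu_x$ be the law at time $0$ of the neuron driven by $y_x$. It is continuous in $x$ by \eqref{eq:contr}. By construction, $y_{\tP(x)}(t)=y_x(t+1+\nu_n/\sqrt A)$. Therefore
\[\Psi_{t_*(x)}\mu_x=\mu_{\tP(x)},\qquad t_*(x)=T(1+\nu_n/\sqrt A).\]

To finish the proof of (i), suppose that $\Psi_{Tt}\mu_x=\mu_{x'}$ with $0\le Tt<t_*(x)$. The two solutions have the same future firing rate. Since $\varrho=K_\sigma e^{-h^\circ*y}$, we get $\varrho_x(\cdot+t)=\varrho_{x'}$ on $[\eta,\infty)$. The pulses must match, and the lags are distinct, so $t$ is within $\eta/3$ of $0$ or $1$. In the second case, replace $(x,t)$ by $(\tP(x),\,t-t_*(x)/T)$, so that $-\eta/2\le t<0$.

Using the fixed cutoffs $\zeta(\cdot-t_i)$, measure the log-masses of the outputs and the center of the first pulse of $\varrho_x(\cdot+t)$ in period $1$. As a function of $(x,t)\in\B\times[-\eta/2,\eta/2]$, the result differs from $(\tP(x),\,t_1-t)$ by a map whose Lipschitz constant tends to zero. It is therefore injective, and $(x,t)=(x',0)$. This excludes the second case and proves (i).

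For (ii), let $i$ be an output pulse of period $1$. Since $\omega$ is negligible, \eqref{eq:quadratic} and \eqref{eq:truerec} give
\[y_x(t_i)=\log\frac{\kappa}{\sqrt{a_im_*}}-\log m_i+o(1).\]
The first term is constant up to $O(\vartheta)$, and $\log m_i$ is a coordinate of $\tP(x)$. The function $y_x$ is $J\Delta/(\eps\alpha)$ times the firing rate, with $\alpha\to1$. This proves (ii), at the times $Tt_i$.

\subsection{Attraction}\label{sec:attr}

All parameters are now fixed, with $A$ large, and constants $C$ may depend on them. Let $x\in\B$, and let $\mu$ be a law for which $D_0=\W(\mu,\mu_x)$ is small. Let $y$ be the rescaled inhibition of $\Psi_t\mu$, extended by $y_x$ to negative times.

Let $M$ exceed by $1$ a bound on all the functions $\mathcal Y[\varrho]$ considered above, for $|e|\le e^{-A}$. Let $t^*$ be the first time at which $|y|$ reaches $M$. Put $e=y-R[y]$ on $[0,t^*)$, and $e=0$ elsewhere. This compares two neurons with the same input, so \eqref{eq:contr} gives $|e(t)|\le CD_0e^{-\gamma Tt}$.

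Start from the past associated with $x$, and continue \eqref{eq:truerec} with the forcing $e$. Equation \eqref{eq:aux} remains a contraction, and its solution is Lipschitz in $e$ for $\|\cdot\|_\beta$. Hence step $l$ differs by at most $CD_0\Lambda^{-l}$ from the unforced step applied to the same past.

As long as $x_l\in\B$, \eqref{eq:normal} keeps $|\omega_l|\le1/A$. The contraction that defines $\omega[x]$ then shows that \eqref{eq:reduced} holds up to an error $CD_0\Lambda^{-l}$. Put $\epsilon_l=|x_{l+1}-\tP(x_l)|$, which vanishes for $l<0$. By telescoping and \eqref{eq:Lambda},
\[\Lambda^{-j}\,|x_{l-j}-\tP^{-j}(x_l)|\le\sum_{i=1}^j\Lambda^{1-i}\epsilon_{l-i}.\]
By (R3), the Lipschitz constant of $\mathcal E$ is at most $1/8$. The fixed point equation for $\tP$ therefore gives
\[\epsilon_l\le\frac18\sum_{i\ge1}\Lambda^{1-i}\epsilon_{l-i}+CD_0\Lambda^{-l}.\]
Since $\Lambda\ge2$, induction gives $\epsilon_l\le2CD_0(3/4)^l$. As $\tP$ maps $\B$ into its interior, $x_l$ stays in $\B$ when $D_0$ is small, and the recursion continues forever.

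We obtain a solution $\tilde y$ of $\tilde y=R[\tilde y]+e$ on $[0,\infty)$, with the same past as $y$ and with $|\tilde y|\le M-1$. By \eqref{eq:contr} and Gronwall's lemma, $\tilde y=y$ on $[0,t^*)$. Hence $t^*=\infty$.

At period $l$, the history of $(x,\omega)$ is within $CD_0(3/4)^l$, in the weighted norm, of the history associated with the point $x_l$. The same holds for the corresponding inputs. At the times $\tau_l=T(l+\nu_{ln}/\sqrt A)$, \eqref{eq:contr} therefore gives
\[\W(\Psi_{\tau_l}\mu,\mu_{x_l})\le CD_0(3/4)^l .\]

Now let $x\in\mathcal A$. Then $(x_l)$ is a pseudo-orbit of $\tP$ whose errors are small and tend to zero, so it stays near $\mathcal A$ and converges to $\mathcal A$. The maps $\Psi_t$ are uniformly Lipschitz on bounded time intervals. This controls the solution between the times $\tau_l$. It also brings any law near $\Psi_t\mu_x$, with $0\le t\le t_*(x)$, close to $\mu_{\tP(x)}$ within one period. This proves (iii). \qed

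\begin{thebibliography}{99}\small
\bibitem{App} L. Appeltant et al., Information processing using a single dynamical node as complex system, \emph{Nat. Commun.} 2 (2011), 468.
\bibitem{BH} N. Brunel and V. Hakim, Fast global oscillations in networks of integrate-and-fire neurons with low firing rates, \emph{Neural Comput.} 11 (1999).
\bibitem{CDF} F. Collet, P. Dai Pra and M. Formentin, Collective periodicity in mean-field models of cooperative behavior, \emph{NoDEA} 22 (2015).
\bibitem{CTV} Q. Cormier, E. Tanr\'e and R. Veltz, Hopf bifurcation in a mean-field model of spiking neurons, \emph{Electron. J. Probab.} 26 (2021).
\bibitem{CR} M. G. Crandall and P. H. Rabinowitz, The Hopf bifurcation theorem in infinite dimensions, \emph{Arch. Rational Mech. Anal.} 67 (1977).
\bibitem{EGZ} A. Eberle, A. Guillin and R. Zimmer, Quantitative Harris-type theorems for diffusions and McKean--Vlasov processes, \emph{Trans. Amer. Math. Soc.} 371 (2019).
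\bibitem{EL} K. D. Elworthy and X.-M. Li, Formulae for the derivatives of heat semigroups, \emph{J. Funct. Anal.} 125 (1994).
\bibitem{FP} B. Fiedler and P. Pol\'a\v cik, Complicated dynamics of scalar reaction diffusion equations with a nonlocal term, \emph{Proc. Roy. Soc. Edinburgh A} 115 (1990).
\bibitem{GPPP} G. Giacomin, K. Pakdaman, X. Pellegrin and C. Poquet, Transitions in active rotator systems: invariant hyperbolic manifold approach, \emph{SIAM J. Math. Anal.} 44 (2012).
\bibitem{Hen} D. Henry, \emph{Geometric Theory of Semilinear Parabolic Equations}, Lecture Notes in Math. 840, Springer, 1981.
\bibitem{KH} A. Katok and B. Hasselblatt, \emph{Introduction to the Modern Theory of Dynamical Systems}, Cambridge University Press, 1995.
\bibitem{Lin} X.-B. Lin, Using Melnikov's method to solve Silnikov's problems, \emph{Proc. Roy. Soc. Edinburgh A} 116 (1990).
\bibitem{LP1} E. Lu\c con and C. Poquet, Emergence of oscillatory behaviors for excitable systems with noise and mean-field interaction: a slow-fast dynamics approach, \emph{Comm. Math. Phys.} 373 (2020).
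\bibitem{LP2} E. Lu\c con and C. Poquet, Periodicity induced by noise and interaction in the kinetic mean-field FitzHugh--Nagumo model, \emph{Ann. Appl. Probab.} 31 (2021).
\bibitem{Pol} P. Pol\'a\v cik, Parabolic equations: asymptotic behavior and dynamics on invariant manifolds, in \emph{Handbook of Dynamical Systems}, vol. 2, North-Holland, 2002.
\bibitem{Sch1} M. Scheutzow, Some examples of nonlinear diffusion processes having a time-periodic law, \emph{Ann. Probab.} 13 (1985), 379--384.
\bibitem{Sch2} M. Scheutzow, Noise can create periodic behavior and stabilize nonlinear diffusions, \emph{Stochastic Process. Appl.} 20 (1985).
\bibitem{SDRV} V. N. Smelyanskiy, M. I. Dykman, H. Rabitz and B. E. Vugmeister, Fluctuations, escape, and nucleation in driven systems: logarithmic susceptibility, \emph{Phys. Rev. Lett.} 79 (1997), 3113.
\bibitem{Ste} F. Stelzer, A. R\"ohm, R. Vicente, I. Fischer and S. Yanchuk, Deep neural networks using a single neuron: folded-in-time architecture using feedback-modulated delay loops, \emph{Nat. Commun.} 12 (2021), 5164.
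\bibitem{Szn} A.-S. Sznitman, Topics in propagation of chaos, in \emph{\'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XIX}, Lecture Notes in Math. 1464, Springer, 1991.
\bibitem{THF} J. Touboul, G. Hermann and O. Faugeras, Noise-induced behaviors in neural mean field dynamics, \emph{SIAM J. Appl. Dyn. Syst.} 11 (2012); arXiv:1104.5425.
\bibitem{TPVE} J. Touboul, C. Piette, L. Venance and G. B. Ermentrout, Noise-induced synchronization and anti-resonance in excitable systems, arXiv:1905.01342.
\bibitem{Wang} F.-Y. Wang, Exponential ergodicity for non-dissipative McKean--Vlasov SDEs, arXiv:2101.12562.
\end{thebibliography}

\end{document}
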